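# Scalable global state synchronization of saturated discrete-time multi-agent systems via linear protocols without actuator feedback: exact conditions for single-input agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which discrete-time agents with input saturation can be globally synchronized, on every directed graph with a spanning tree, by one linear time-invariant protocol that has no access to the saturated input. For stabilizable and detectable single-input agents the answer is complete. With identical standard saturations, such a protocol exists if and only if the agents are neutrally stable. Suppose instead that the actuators are unknown, monotone and slope-bounded, and may differ between agents. Then a protocol exists if and only if, in addition, every eigenvalue on the unit circle is a *root of unity*. The impossibility results cover protocols of any order, even with additional information exchange and a designated root agent. The protocols we construct need neither, and they also apply to multi-input agents. The root-of-unity condition is necessary for any number of independent inputs.

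## 1 Introduction

A protocol for a multi-agent system (MAS) is *scale-free* if it is designed from the agent model alone and synchronizes every network that contains a directed spanning tree. When the actuators saturate, one would like a linear protocol to achieve this for all initial conditions. The closest earlier results fall into three groups.

1. Static linear protocols give global synchronization of neutrally stable agents and double integrators on undirected or detailed balanced graphs [10, 15], and of single integrators on directed graphs [4].
2. Scale-free collaborative protocols handle neutrally stable agents and double integrators on general directed graphs [5–7, 9]. In particular, Liu, Saberi and Stoorvogel [6] synchronize discrete-time double integrators. They use a designated root, additional communication, and the saturated input $\sigma(u_i)$ as an input of the protocol.
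3. Without saturation, additional communication suffices for stabilizable and detectable agents with eigenvalues in the closed unit disc [12]. Without that communication, neutral stability is necessary for single-input single-output agents [8].

The protocol in [6] is linear only if $\sigma(u_i)$ counts as a measurement. Each agent must either sense the output of its actuator or run an exact nonlinear copy of it. Hansson and Tegling [3] likewise place saturations inside the protocol. This leaves open whether a better design could be linear from the network measurements to the control input, and for which agents.

This paper answers that question for single-input agents and gives partial answers for multi-input agents. All agents below are stabilizable and detectable, and all protocols are time-invariant.

- With identical standard saturations, single-input agents can be synchronized without actuator feedback exactly when they are neutrally stable. Thus no redesign can remove $\sigma(u_i)$ from the protocol of [6] for the scalar double integrator.
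- With non-identical unknown actuators, single-input agents can be synchronized exactly when they are neutrally stable and their unit-circle eigenvalues are roots of unity. Otherwise every protocol fails on some network with arbitrarily small actuator mismatch.
- Both sufficient conditions hold for any number $m$ of inputs. With non-identical actuators, every unit-circle eigenvalue must be a root of unity of algebraic multiplicity at most $m$. This excludes double integrators of every dimension.

The main new results are Theorems 2–4. Theorem 1 combines a low-gain observer design of the kind used in [8] with an inequality of Willems–Brockett type [14]. The necessity proofs use the local theory of stable polynomials [1]. The proof of Theorem 3 is an instability argument of Chetaev type, in the spirit of Fuller's result on the triple integrator [2]. The proof of Theorem 4 borrows from Seiler and Carrasco [13] the idea of interpolating a monotone nonlinearity through sampled sinusoids.

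### Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathrm i=\sqrt{-1}$, and $\Delta f(k)=f(k+1)-f(k)$. A matrix is *Schur stable* if its eigenvalues lie in the open unit disc. It is *neutrally stable* if they lie in the closed unit disc and those on the circle are semisimple.

A graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ denotes an edge from $j$ to $i$. As in [6], agent $i$ knows a bound $D_{\rm in}(i)\ge\sum_ja_{ij}$. Put $d_{ij}=a_{ij}/(1+D_{\rm in}(i))$. For a family of vectors $g=(g_i)$, define
$$
(\Lambda g)_i=\sum_jd_{ij}(g_i-g_j),\qquad E_i(g)=\sum_jd_{ij}|g_i-g_j|^2 .
$$
Since $\sum_jd_{ij}<1$, we have $|(\Lambda g)_i|^2\le E_i(g)$.

A convex function $\Psi$ with $L$-Lipschitz gradient satisfies [11, Theorem 2.1.5]
$$
\tfrac1{2L}|\nabla\Psi(x)-\nabla\Psi(y)|^2\le\Psi(x)-\Psi(y)-\nabla\Psi(y)^{\rm T}(x-y)\le\tfrac L2|x-y|^2. \tag{1}
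$$

## 2 Problem formulation

Consider the agents
$$
x_i(k+1)=Ax_i(k)+Bv_i(k),\qquad v_i(k)=\phi_i(u_i(k)),\qquad y_i(k)=Cx_i(k), \tag{2}
$$
where $u_i\in\mathbb R^m$ and $B$ has full column rank. Full-state coupling is the case $C=I$.

**Definition 1.** $\mathcal S$ is the set of maps $\phi:\mathbb R^m\to\mathbb R^m$ that act componentwise, where each component is nondecreasing, 1-Lipschitz, and linear with positive slope near zero.

The standard saturation $\sigma$, with components $\operatorname{sat}(w)=\operatorname{sgn}(w)\min(1,|w|)$, belongs to $\mathcal S$. Each $\phi_i\in\mathcal S$ is the gradient of a convex function $\Phi_i$ that vanishes at zero and is positive elsewhere.

Agent $i$ receives $\zeta_i=(\Lambda y)_i$ and the additional information $\hat\zeta_i=(\Lambda\xi)_i$. We consider protocols
$$
\begin{aligned}
x_{c,i}(k+1)&=A_cx_{c,i}(k)+C_c\zeta_i(k)+D_c\hat\zeta_i(k),\\
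u_i&=K_cx_{c,i}+K_1\zeta_i+K_2\hat\zeta_i,\qquad \xi_i=H_cx_{c,i}+H_1\zeta_i ,
\end{aligned}\tag{3}
$$
with $x_{c,i}$ and $\xi_i$ of any finite dimension. The matrices may depend on $(A,B,C)$, on $D_{\rm in}(i)$, and on whether $i$ is a designated root $\theta$ of a spanning tree. They depend on nothing else. In contrast to [6], $v_i$ does not enter (3).

**Problem 1 (identical actuators).** Let $\phi_i=\sigma$ for all $i$. Find a protocol (3) such that
$$
\lim_{k\to\infty}(x_i(k)-x_j(k))=0\quad\text{for all }i,j, \tag{4}
$$
for any number of agents, any graph containing a directed spanning tree, any bounds $D_{\rm in}(i)$, and all initial conditions of agents and protocols.

**Problem 2 (non-identical actuators).** Find a single protocol (3) that achieves the same for every choice of the actuators $\phi_i\in\mathcal S$.

## 3 Protocol design

In this section $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ is neutrally stable. If $A$ is Schur stable, $u_i=0$ solves both problems. Otherwise choose $T$ of full row rank such that $TA=A_0T$, where $A_0$ is orthogonal and $A$ is Schur stable on $\ker T$. Put $B_0=TB$. Then $(A_0,B_0)$ is controllable and, by orthogonality, $(B_0^{\rm T}A_0,A_0)$ is observable. Choose $F$ such that $A_F=A-FC$ is Schur stable.

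### 3.1 Identical actuators

> **Linear Protocol 1**
> $$\hat x_i(k+1)=A_F\hat x_i(k)+F\zeta_i(k),\qquad u_i(k)=-\varepsilon B_0^{\rm T}A_0T\hat x_i(k).$$
> Here $0<\varepsilon\le1/(2\gamma_1)$, where $A_F^{\rm T}P_FA_F-P_F=-I$ and
> $$\gamma_1=\|B_0^{\rm T}A_0T+B^{\rm T}P_FA_F\|^2+\|B_0^{\rm T}B_0+B^{\rm T}P_FB\|.$$

**Theorem 1.** *Let the agents be stabilizable, detectable and neutrally stable. Then Protocol 1 solves Problem 1. It also achieves (4) when $\sigma$ is replaced by any $\phi\in\mathcal S$ common to all agents.*

The proof uses two lemmas. For a strongly connected component $\mathcal C$, fix a positive left null vector $(\pi_i)_{i\in\mathcal C}$ of the Laplacian of the subgraph on $\mathcal C$ with weights $d_{ij}$. Thus $\sum_{i,j\in\mathcal C}\pi_id_{ij}(g_i-g_j)=0$ for every $g$.

**Lemma 1.** *Suppose that signals $g_i$ and $W_i\ge0$ satisfy*
$$
\sup_K\sum_{k=0}^K\Big[(\Lambda W(k))_i+\tfrac14E_i(g(k))\Big]<\infty,\qquad i\in\mathcal C. \tag{5}
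$$
*If $W_j$ is summable for every $j\notin\mathcal C$ with an edge into $\mathcal C$, then $E_i(g)$ is summable for every $i\in\mathcal C$.*

*Proof.* Multiply the sums in (5) by $\pi_i$ and add them. The $W$-terms of internal edges cancel. An incoming edge contributes at least $-\pi_id_{ij}\sum_kW_j(k)$, which is finite. ∎

**Lemma 2.** *For $i\in\mathcal C$, let $\Psi_i$ be convex with Lipschitz gradient, zero at the origin and positive elsewhere. Then the signals $\eta_i$, $i\in\mathcal C$, tend to zero under either of the following conditions:*

*(a) $\nabla\Psi_i(\eta_i)\to0$ for all $i\in\mathcal C$;*

*(b) $\nabla\Psi_i(\eta_i)-\nabla\Psi_j(\eta_j)\to0$ for all $i,j\in\mathcal C$, and $\sum_i\pi_i\eta_i\to0$.*

*Proof.* Let $\eta$ stack the $\eta_i$. In both cases,
$$
\sum_i\pi_i\Psi_i(\eta_i)\le\sum_i\pi_i\nabla\Psi_i(\eta_i)^{\rm T}\eta_i\le o(1)\,|\eta| .
$$
For every $\delta>0$, convexity bounds the left side below by a positive multiple of $|\eta|$ on $|\eta|\ge\delta$. Hence eventually $|\eta|<\delta$. ∎

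*The proof of Theorem 1.* **Step 1: dissipation.** Let $p_i=(\Lambda x)_i$ and $e_i=p_i-\hat x_i$. Then
$$
p_i(k+1)=Ap_i+B(\Lambda v)_i,\qquad e_i(k+1)=A_Fe_i+B(\Lambda v)_i .
$$
Put $V_i=|Tp_i|^2+e_i^{\rm T}P_Fe_i$. Using $B_0^{\rm T}A_0Tp_i=-u_i/\varepsilon+B_0^{\rm T}A_0Te_i$ and completing the square in $e_i$, we get
$$
\Delta V_i\le-\tfrac2\varepsilon u_i^{\rm T}(\Lambda v)_i+\gamma_1E_i(v).
$$
Let $\phi=\nabla\Phi$ and $W_i=u_i^{\rm T}v_i-\Phi(u_i)$, so that $0\le W_i\le|u_i|^2$. Because all agents share $\Phi$, the first inequality in (1) gives
$$
u_i^{\rm T}(v_i-v_j)\ge W_i-W_j+\tfrac12|v_i-v_j|^2 .
$$
Therefore $(\Lambda W)_i+\frac14E_i(v)\le-\frac\varepsilon2\Delta V_i$, and (5) holds with $g=v$.

**Step 2: convergence of the inputs.** Order the strongly connected components so that edges between them point forward. We show by induction that $p_i$ and $\hat x_i$, and hence $u_i$ and $v_i$, tend to zero exponentially. Assume this for the components before $\mathcal C$. By Lemma 1, $v_i-v_j\to0$ along every edge ending in $\mathcal C$.

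If $\mathcal C$ has an incoming edge, it follows that $v_i\to0$ on $\mathcal C$. If it has none, then $\sum_{\mathcal C}\pi_i\zeta_i=0$, so $\sum_{\mathcal C}\pi_i\hat x_i\to0$ and $\sum_{\mathcal C}\pi_iu_i\to0$. In both cases Lemma 2, with $\Psi_i=\Phi$, gives $u_i\to0$ on $\mathcal C$.

**Step 3: convergence of the states.** For $i\in\mathcal C$ we now have $(\Lambda v)_i\to0$, hence $e_i\to0$ and $B_0^{\rm T}A_0Tp_i\to0$. Observability gives $Tp_i\to0$. Stability on $\ker T$ then gives $p_i\to0$, and so $\hat x_i\to0$.

The variables $p_j$ and the protocol states of $\mathcal C$ and the earlier components form a closed system. It is linear and time-invariant from some time on, because the actuators are linear near zero. The convergence is therefore exponential, which completes the induction.

Finally, $\Lambda x\to0$ implies (4), since the graph has a spanning tree. ∎

### 3.2 Non-identical actuators

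Assume now that the unit-circle eigenvalues of $A$ are roots of unity, and choose $q\ge1$ with $A_0^q=I$.

> **Linear Protocol 2**
> $$\hat x_i(k+1)=A_F\hat x_i(k)+F\zeta_i(k),\qquad u_i(k)=-\varepsilon\sum_{t=0}^{q-1}B_0^{\rm T}A_0^{t+1}T\hat x_i(k-t).$$
> The delayed estimates are part of the protocol state. Here $0<\varepsilon\le1/(8\gamma_2)$, where
> $$\gamma_2=1+2q^2\|B_0\|^2+q\|B_0\|\sum_{t\ge0}\|TA_F^tB\|.$$

**Theorem 2.** *Let the agents be stabilizable, detectable and neutrally stable, and let every unit-circle eigenvalue of $A$ be a root of unity. Then Protocol 2 solves Problem 2.*

*The proof of Theorem 2.* Shift the time origin so that all past values used below are defined. Let $G(k)=A_0^{-k-1}B_0$, which is $q$-periodic, and put
$$
\eta_i(k)=-\varepsilon\sum_{t=k-q+1}^{k}A_0^{-t}T\hat x_i(t),\qquad
\Psi_i(\eta)=\sum_{t=1}^q\Phi_i(G(t)^{\rm T}\eta).
$$
Then $u_i(k)=G(k)^{\rm T}\eta_i(k)$. The function $\Psi_i$ is convex and its gradient is $q\|B_0\|^2$-Lipschitz. By controllability it is positive away from zero.

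For the analysis only, define $o_i(k+1)=A_Fo_i(k)+Fy_i(k)$, with any initial value, and
$$
g_i(k)=A_0^{-k-1}T\big(o_i(k+1)-o_i(k+1-q)\big).
$$
The difference $\hat x_i-(\Lambda o)_i$ decays exponentially. Since $A_0^q=I$,
$$
\Delta\eta_i=-\varepsilon(\Lambda g)_i+h_i, \tag{6}
$$
where $h_i$ decays exponentially.

We next show that $g_i$ is close to $\nabla\Psi_i(\eta_i)$. The error $e_i=x_i-o_i$ satisfies $e_i(k+1)=A_Fe_i(k)+Bv_i(k)$. With $\tilde e_i(k)=e_i(k)-e_i(k-q)$, we obtain
$$
g_i(k)=\sum_{t=k-q+1}^kG(t)v_i(t)-A_0^{-k-1}T\tilde e_i(k+1). \tag{7}
$$
Since $v_i(t)=\phi_i(G(t)^{\rm T}\eta_i(t))$, the sum in (7) differs from $\nabla\Psi_i(\eta_i(k))$ by at most $q\|B_0\|^2\sum_{t=k-q}^{k-1}|\Delta\eta_i(t)|$. Moreover, $\tilde e_i$ is the state of the stable system $(A_F,B)$ driven by $v_i(k)-v_i(k-q)$. Periodicity of $G$ gives
$$
|v_i(k)-v_i(k-q)|\le\|B_0\|\sum_{t=k-q}^{k-1}|\Delta\eta_i(t)|.
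$$
Let $\|\cdot\|_K$ be the $\ell_2$ norm over $0\le k\le K$, and let $O(1)$ denote a quantity bounded in $K$. Then $r_i=g_i-\nabla\Psi_i(\eta_i)$ satisfies
$$
\|r_i\|_K\le\big(\gamma_2-1-q^2\|B_0\|^2\big)\|\Delta\eta_i\|_K+O(1). \tag{8}
$$

The second inequality in (1) gives
$$
\Delta[\Psi_i(\eta_i)]\le(g_i-r_i)^{\rm T}\Delta\eta_i+\tfrac q2\|B_0\|^2|\Delta\eta_i|^2. \tag{9}
$$
For $k\le K$, (8) and the Lipschitz bound on $\nabla\Psi_i$ give $|g_i(k)|\le O(1)(1+\sqrt k)(1+\|\Delta\eta_i\|_K)$. Hence $\sum_{k\le K}|g_i^{\rm T}h_i|\le O(1)(1+\|\Delta\eta_i\|_K)$.

Now sum (9) and use $\Psi_i\ge0$, (6) and (8). The terms that are linear in $\|\Delta\eta_i\|_K$ are bounded by $\|\Delta\eta_i\|_K^2+O(1)$. This yields
$$
\varepsilon\sum_{k=0}^Kg_i^{\rm T}(\Lambda g)_i\le\gamma_2\|\Delta\eta_i\|_K^2+O(1)\le2\gamma_2\varepsilon^2\sum_{k=0}^KE_i(g)+O(1).
$$
With $W_i=|g_i|^2/2$ we have $g_i^{\rm T}(\Lambda g)_i=(\Lambda W)_i+\frac12E_i(g)$. Therefore (5) holds.

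We repeat the induction of Theorem 1. By (7), $g_j$ decays exponentially on the earlier components, so Lemma 1 shows that $E_i(g)$ is summable on $\mathcal C$. Then $\Delta\eta_i\in\ell_2$ by (6), and $r_i\to0$ by (8).

If $\mathcal C$ has an incoming edge, condition (a) of Lemma 2 holds. Otherwise $\sum_{\mathcal C}\pi_i\hat x_i\to0$, and condition (b) holds. Thus $\eta_i\to0$ and $u_i\to0$ on $\mathcal C$. It follows that $(\Lambda v)_i\to0$, and hence $u_i=-\varepsilon qB_0^{\rm T}A_0Tp_i+o(1)$. Step 3 of the previous proof now applies. ∎

## 4 Necessary conditions

**Theorem 3.** *Let $m=1$. If Problem 1 is solvable, then the agents are stabilizable, detectable and neutrally stable.*

**Theorem 4.** *Let $m$ be arbitrary. If Problem 2 is solvable, then the agents are stabilizable and detectable, and the eigenvalues of $A$ lie in the closed unit disc. Every eigenvalue on the unit circle is a root of unity and has algebraic multiplicity at most $m$.*

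Together with Section 3, these give the following characterization.

**Corollary 1.** *Consider stabilizable and detectable agents (2).*

1. *For $m=1$, Problem 1 is solvable if and only if $A$ is neutrally stable.*
2. *For $m=1$, Problem 2 is solvable if and only if $A$ is neutrally stable and its unit-circle eigenvalues are roots of unity.*
3. *For any $m$ and neutrally stable $A$, Problem 2 is solvable if and only if the unit-circle eigenvalues are roots of unity.*

### 4.1 Ring networks

Fix a protocol (3). A *ring* consists of a root $\theta$ and followers $j\in\mathbb Z/N\mathbb Z$, with $N\ge2$. The root has no incoming edges and starts with zero agent and protocol states, so it stays at zero. Follower $j$ has $D_{\rm in}(j)=1$ and
$$
d_{j\theta}=a>0,\qquad d_{j,j-1}=b\ge0,\qquad a+b\le\tfrac12 .
$$
If $\omega^N=1$, then $\Lambda$ multiplies the pattern $(\omega^j)$ by
$$
\lambda=a+b(1-\omega^{-1}). \tag{10}
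$$
Every point of $\Omega=\{\lambda:|\lambda-\frac12|<\frac12\}$ arises in this way. Indeed, $1-2\lambda$ ranges over the convex combinations of $0$, $1$ and a root of unity that put positive weight on $0$, and these cover the open unit disc.

The corresponding Fourier mode of the ring obeys
$$
x(k+1)=Ax+Bv,\qquad x_c(k+1)=\hat A(\lambda)x_c+\lambda\hat B(\lambda)Cx,\qquad u=\hat K(\lambda)x_c+\lambda\hat D(\lambda)Cx, \tag{11}
$$
with real polynomial matrices.

The kernel of the observability matrix of $(\hat K,\hat A)$ is an invariant direct summand over the principal ideal domain $\mathbb R[\lambda]$. After a unimodular change of coordinates we discard it, which does not change the possible trajectories $(x,u,v)$. The pair is then observable except at finitely many *exceptional* values of $\lambda$. Write the reduced system as
$$
X(k+1)=\mathcal A(\lambda)X+\mathcal Bv,\qquad u=\mathcal K(\lambda)X .
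$$
If a ring synchronizes, then $x_j\to0$, hence $v_j\to0$ and $u_j\to0$. Consequently $X\to0$ in every non-exceptional mode.

For $\kappa\in[0,1]^m$ define
$$
p_\kappa(z,\lambda)=\det\big(zI-\mathcal A(\lambda)-\mathcal B\operatorname{diag}(\kappa)\mathcal K(\lambda)\big).
$$
This polynomial is affine in each entry of $\kappa$. By (11), $p_\kappa(z,0)$ does not depend on $\kappa$, and $\det(zI-A)$ divides $p_0$.

Call a polynomial $p(z,\lambda)$ *semistable* if it is monic in $z$ and has no zeros with $|z|>1$ and $\lambda\in\Omega$. The next lemma is a form of a known property of stable polynomials; see [1, Section 2].

**Lemma 3.** *Let $p$ be semistable and $|z_0|=1$. Let $r$ be the multiplicity of the root $z_0$ of $p(\cdot,0)$, and $\nu$ the multiplicity of the factor $z-z_0$ in $p$. Then*
$$
p(z_0e^s,\lambda)=a_0\,s^\nu\prod_{j=1}^{r-\nu}(s+c_j\lambda)+O\big((|s|+|\lambda|)^{r+1}\big), \tag{12}
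$$
*where $c_j>0$, and $a_0\ne0$ depends only on $p(\cdot,0)$ and $z_0$. For every $\lambda\in\Omega$, the multiplicity of $z_0$ as a root of $p(\cdot,\lambda)$ is exactly $\nu$.*

*Proof.* Of the $r$ small roots $s(\lambda)$, exactly $\nu$ vanish identically. Each other root has a Puiseux expansion $-c\lambda^\varrho(1+o(1))$ with $c\ne0$ and rational $\varrho>0$, and all its determinations are roots. Semistability gives
$$
\operatorname{Re}\big(ce^{\mathrm i\varrho(\alpha+2\pi n)}\big)\ge0\qquad(|\alpha|<\pi/2,\ n\in\mathbb Z).
$$
If $\varrho$ were not an integer, these numbers would average to zero over $n$. They would then vanish for all $\alpha$, which is impossible. So $\varrho$ is an integer, and the inequality forces $\varrho=1$ and $c>0$. The Weierstrass polynomial with these roots has coefficients analytic in $\lambda$, which gives (12).

Put $\tilde p=p/(z-z_0)^\nu$, so that $\tilde p(z_0,\cdot)\not\equiv0$. By Hurwitz's theorem, a zero of $\tilde p(z_0,\cdot)$ in $\Omega$ would persist when $z_0$ is moved slightly outside the disc. This proves the last claim. ∎

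**Lemma 4.** *Let $\kappa\in(0,1]^m$, and suppose that the protocol synchronizes every ring with actuators $\operatorname{diag}(\kappa)\sigma$. Then $p_0$ is semistable, and $p_\kappa$ has no zeros with $|z|\ge1$ and $\lambda\in\Omega$. In particular, the agents are stabilizable and detectable, and the eigenvalues of $A$ lie in the closed unit disc.*

*Proof.* First let $\lambda\in\Omega$ be non-exceptional. If $\mathcal A(\lambda)$ had an eigenvalue outside the closed disc, a large initial state would diverge under every bounded input. By continuity, $p_0$ is therefore semistable.

A root of $p_\kappa(\cdot,\lambda)$ on the circle would give a small unsaturated solution that does not converge. The number of roots outside the disc is therefore constant on the connected set of non-exceptional $\lambda\in\Omega$. We show that it is zero for small real $\lambda>0$.

Take $a=\lambda$ and $b=0$. Each follower then obeys
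$$
X(k+1)=\mathcal F(X):=\mathcal AX+\mathcal B\operatorname{diag}(\kappa)\sigma(\mathcal KX).
$$
In the coordinates $(x,x_c/\sqrt\lambda)$, the map $\mathcal F$ differs from $\mathcal A_*=\operatorname{diag}(A,\hat A(0))$ by a map with Lipschitz constant $O(\sqrt\lambda)$. Split the state space as $\mathcal X_1\oplus\mathcal X_0$, with $\mathcal A_*$ invertible on $\mathcal X_1$ and nilpotent on $\mathcal X_0$. Choose norms with $\|\mathcal A_*|_{\mathcal X_0}\|\,\|(\mathcal A_*|_{\mathcal X_1})^{-1}\|<1$. For small $\lambda$, the Lipschitz inverse function theorem shows that $\mathcal F$ maps the graph of any 1-Lipschitz function $\mathcal X_1\to\mathcal X_0$ homeomorphically onto another such graph.

Suppose that the linearization of $\mathcal F$ has a unit left eigenvector $\ell$ with eigenvalue outside the closed disc. By nilpotency, the restriction of $\ell$ to $\mathcal X_0$ has norm $O(\sqrt\lambda)$. Its zero set is thus nowhere dense in each of these graphs. By Baire's theorem, some $X\in\mathcal X_1$ has $\ell\mathcal F^k(X)\ne0$ for all $k$. However, a convergent trajectory is eventually unsaturated, and from then on it must be annihilated by $\ell$. This is a contradiction.

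Continuity and the last claim of Lemma 3 extend the conclusion to exceptional $\lambda$. Finally, (11) with $v=\operatorname{diag}(\kappa)u$ is a stable output feedback loop, so $(A,B,C)$ is stabilizable and detectable. ∎

### 4.2 Identical actuators

*The proof of Theorem 3.* In view of Lemma 4, suppose that $A$ has a multiple eigenvalue on the unit circle. We construct a ring solution that does not synchronize.

**Step 1: the dominant poles.** Let $\nu\ge2$ be the largest multiplicity in $p_0$ of a factor $z-z_l$ with $|z_l|=1$. Let $z_1,\dots,z_L$ be the points where it is attained. These may include poles of the protocol.

The transfer function of (11) from $v$ to $u$ is $1-p_1/p_0$. By Lemmas 3 and 4, for $\lambda\in\Omega$ its poles lie in the closed disc. Those on the circle have order at most $\nu$, with equality exactly at the $z_l$. Applying (12) to $p_0$ and $p_1$, the coefficient of $(z/z_l-1)^{-\nu}$ is
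$$
-\mu_l\lambda^\nu(1+O(\lambda)),\qquad\mu_l>0. \tag{13}
$$

**Step 2: a ring with four followers.** Put $\alpha=0$ for odd $\nu$ and $\alpha=\pi/(2\nu)$ for even $\nu$. Then $\gamma=e^{\mathrm i\nu\alpha}$ satisfies $(-1)^{\nu-1}\bar\gamma=\gamma$. For small $t>0$ take
$$
N=4,\qquad\omega=\mathrm i,\qquad b=t\sin\alpha,\qquad a=t(\cos\alpha-\sin\alpha)+t^2,
$$
so that $\lambda=te^{\mathrm i\alpha}+t^2$. Close the complex system (11) with
$$
v=\operatorname{sat}(\operatorname{Re}u)+\mathrm i\operatorname{sat}(\operatorname{Im}u).
$$
Since $\operatorname{sat}(\operatorname{Re}(\mathrm i^ju))=\operatorname{Re}(\mathrm i^jv)$, each solution gives a ring solution with $x_j=\operatorname{Re}(\mathrm i^jx)$. Note that $|v|\le2$ and $\operatorname{Re}(\bar vu)\ge|u|-1$.

Realize the principal part at $z_l$ with the states
$$
w_{l,r}(k+1)=z_l\big(w_{l,r}(k)+w_{l,r+1}(k)\big),\quad 0\le r<\nu,\qquad w_{l,\nu}=v,
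$$
and realize the remaining partial fractions minimally. The combined realization is controllable, so each of its input-output trajectories is also one of (11).

Start at a large time $k_0$ with $w_{1,0}=k_0^\nu$, $w_{1,\nu-1}=-\gamma k_0$, and all other states zero. By induction, $|w_{l,r}(k)|\le2k^{\nu-r}$. Define
$$
U=-\gamma\sum_l\mu_lw_{l,0},\qquad
V=-\frac12\sum_l\mu_l\operatorname{Re}\Big(\gamma\sum_{r=0}^{\nu-1}(-1)^rw_{l,r}\bar w_{l,\nu-1-r}\Big).
$$
Then $V(k_0)=\mu_1k_0^{\nu+1}$.

**Step 3: increments of $V$.** Below, $c_1,c_2,\dots$ are positive constants independent of $t$ and $k_0$. The first-order terms of $\Delta V$ telescope, and $(-1)^{\nu-1}\bar\gamma=\gamma$ gives
$$
\Delta V=\operatorname{Re}(\bar vU)+O(k^{\nu-1}).
$$
By (13), $|t^{-\nu}u-U|\le c_1tk^\nu+O_t(k^{\nu-1})$, where the last constant may depend on $t$. Hence, for $k_0$ large enough in terms of $t$,
$$
\Delta V(k)\ge|U(k)|-c_2tk^\nu,\qquad k\ge k_0. \tag{14}
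$$

For $0\le n<h$ we have
$$
U(k+n)=-\gamma\sum_l\sum_{r<\nu}\mu_lz_l^n\binom nr w_{l,r}(k)+O(h^\nu).
$$
The functions $n\mapsto z_l^nh^{-r}\binom nr$ are bounded by 1. Since the $z_l$ are distinct, their Gram matrix divided by $h$ converges to a block diagonal matrix. Each block is the positive definite Gram matrix of the functions $x^r/r!$ on $[0,1]$. Using $\|f\|_1\ge\|f\|_2^2/\|f\|_\infty$, we obtain for all large $h$
$$
\sum_{n<h}|U(k+n)|\ge c_3\max_{l,\,r<\nu}h^{r+1}|w_{l,r}(k)|-c_4h^{\nu+1}. \tag{15}
$$

**Step 4: growth.** Suppose that $V(k)\ge(\rho k)^{\nu+1}$, where $0<\rho\le1$. Then $|w_{l,r}(k)|\ge c_5(\rho k)^{\nu-r}$ for some $l$ and some $r<\nu$. Take $h=\lceil\beta\rho k\rceil$. For large $k_0$, the right side of (15) is at least
$$
\big(c_3c_5\beta^\nu-c_4(2\beta)^{\nu+1}\big)(\rho k)^{\nu+1}.
$$
Choose the constants in the following order.

1. Fix $\beta\in(0,\frac12)$ so that the first factor is positive, and call this factor $2c_6$.
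2. Fix $\rho$ with $\rho^{\nu+1}\le\mu_1$ and $(1+\rho)^{\nu+1}\le1+c_6$.
3. Fix a small $t$ with $2^\nu c_2t\le c_6\rho^{\nu+1}$.
4. Take $k_0$ sufficiently large.

Then $h\le\rho k$, and summing (14) gives
$$
V(k+h)\ge(1+c_6)(\rho k)^{\nu+1}\ge(\rho(k+h))^{\nu+1}.
$$
The inequality $V(k)\ge(\rho k)^{\nu+1}$ holds at $k_0$, so it holds infinitely often.

Synchronization would imply $v\to0$, hence $w_{l,r}=o(k^{\nu-r})$ and $V=o(k^{\nu+1})$. This is a contradiction. ∎

### 4.3 Non-identical actuators

*The proof of Theorem 4.* Lemma 4 applies to every $\kappa\in(0,1]^m$ and gives the first assertions. By continuity, $p_\kappa$ is semistable for all $\kappa\in[0,1]^m$.

Let $z_0$ be a unit-circle eigenvalue of $A$. Let $P_l$ be $p_\kappa$ with the first $l$ entries of $\kappa$ equal to one and the others zero. Let $\nu_l$ be the multiplicity of the factor $z-z_0$ in $P_l$. Then $\nu_m=0$, and $\nu_0$ is at least the algebraic multiplicity of $z_0$.

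**Step 1: the multiplicity.** Let $H_l(s)$ be the leading form (12) of $P_l$, evaluated at $\lambda=1$. For $0\le t\le1$, the polynomial $(1-t)P_{l-1}+tP_l$ is one of the $p_\kappa$. By Lemma 3, $(1-t)H_{l-1}+tH_l$ has only real roots.

Suppose that $d=\nu_{l-1}-\nu_l\ge2$. As $t\downarrow0$, this polynomial has $d$ roots asymptotic to the $d$-th roots of $-ct$, for some $c>0$. These are not all real. Therefore $\nu_{l-1}\le\nu_l+1$, and $\nu_0\le m$.

**Step 2: reduction to one channel.** Suppose that $z_0$ is not a root of unity. Choose $l$ with $\nu_{l-1}>0=\nu_l$, and put $P=P_l$ and $Q=P_{l-1}$. By (12),
$$
\frac PQ(z_0e^s,s\mu)=R(\mu)+O(|s|),\qquad
R(\mu)=\frac{\prod_{j=1}^r(1+c_j\mu)}{\prod_{j=1}^{r-\nu_{l-1}}(1+c_j'\mu)}. \tag{16}
$$
This holds locally uniformly away from the zeros of the displayed denominator. Since $z-z_0$ divides $Q$, (12) also gives constants $c_0,\Gamma>0$ such that
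$$
\Big|\frac QP(z_0e^s,\lambda)\Big|\le\Gamma\frac{|s|}{|\lambda|}\qquad\text{for }0<|s|/c_0\le|\lambda|\le c_0. \tag{17}
$$

The numerator of $R$ has the larger degree, so $R$ has a zero $\mu_*<0$. Fix a small $\varepsilon>0$. The equation $R(\mu)=-\varepsilon/2$ has a simple root $\mu_0\ne\mu_*$ near $\mu_*$. As $R$ is real, we may assume $\operatorname{Im}\mu_0\ge0$.

The continued fraction convergents below $\arg z_0/(2\pi)$ provide arbitrarily large even integers $q$ and points
$$
z=z_0e^{-\mathrm i\delta},\qquad z^q=1,\qquad0<\delta<8\pi/q^2 .
$$
Here $q$ is twice the denominator of the convergent.

The channels after $l$ have gain zero in $P$ and $Q$, which $\mathcal S$ does not allow. For each $q$, give them a positive gain so small that, at $s=-\mathrm i\delta$, (17) holds with $2\Gamma$ and (16) holds on a fixed disc around $\mu_0$ with error $O(\delta)$. This is possible by compactness. We keep the names $P$ and $Q$ for the perturbed polynomials.

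**Step 3: the ring.** Put $\tau=\varepsilon(1\pm\mathrm i/(8q))$. By (16) and Rouché's theorem, the equation
$$
\frac PQ(z,-\mathrm i\delta\mu)=-\frac\tau2 \tag{18}
$$
has a solution
$$
\mu=\mu_0\mp\frac{\mathrm i\varepsilon}{16qR'(\mu_0)}+O(q^{-2}).
$$
If $\mu_0$ is real, so is $R'(\mu_0)$. In all cases we can therefore choose the sign so that $\operatorname{Im}\mu\ge c/q$ for large $q$, with $c>0$ independent of $q$.

Let $M$ be a multiple of 4, and set $N=2qM$, $\omega=e^{2\pi\mathrm i/N}$,
$$
b=\frac{\delta|\operatorname{Re}\mu|}{\sin(2\pi/N)},\qquad
a=\delta\Big(\operatorname{Im}\mu-|\operatorname{Re}\mu|\tan\frac\pi N\Big).
$$
Fix $M$, independently of $q$, so large that $a>0$. Then $a,b=O(1/q)$, so these weights define a ring for large $q$.

For $-M/2\le n<M/2$, let $\lambda_n$ be the value (10) for the pattern $(\omega^{(1+2qn)j})$. Then $\lambda_0=-\mathrm i\delta\mu$, and every $\lambda_n$ is $O(1/q)$. For $n\ne0$, using $|\operatorname{Re}\mu|\ge|\mu_*|/2$,
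$$
|\lambda_n|\ge b\,|1-\omega^{1+2qn}|\ge\delta q|n||\mu_*|/\pi .
$$
Thus (17) applies and gives
$$
\Big|\frac QP(z,\lambda_n)\Big|\le\frac{2\pi\Gamma}{|\mu_*|\,q\,|n|},\qquad n\ne0. \tag{19}
$$

**Step 4: a periodic solution.** Let $\chi_j=1$ if $j\bmod M\in[M/4,3M/4)$, and $\chi_j=0$ otherwise. Write $\chi_j=\sum_n\hat\chi_n\omega^{2qnj}$. Then $\hat\chi_0=\frac12$ and $\sum_n|\hat\chi_n|^2\le1$.

Operate the channels other than $l$ with their linear gains. In the rest of the proof, $u_j$ and $v_j$ refer to channel $l$. In this channel impose
$$
v_j=u_j-w_j,\qquad w_j(k)=\operatorname{Re}(\tau\chi_j\omega^jz^k).
$$
Each mode has characteristic polynomial $P$, and its transfer function from $w$ to $v$ is $-Q/P$. Since $P(z,\lambda_n)\ne0$, there is a solution whose agent states and inputs are $q$-periodic. By (18), it satisfies
$$
v_j(k)=\operatorname{Re}\big((1+\rho_j)\omega^jz^k\big),\qquad
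\rho_j=-\tau\sum_{n\ne0}\hat\chi_n\frac QP(z,\lambda_n)\,\omega^{2qnj}.
$$
By (19) and the Cauchy–Schwarz inequality, $|\rho_j|\le8\pi\Gamma\varepsilon/(|\mu_*|q)$. The constants $\Gamma$ and $\mu_*$ do not depend on $\varepsilon$, $M$ or $q$. We may thus assume that $\varepsilon$ was fixed so small that $|\rho_j|\le1/(20q)$.

**Step 5: the actuators.** It remains to find actuators that produce $v_j$ from $u_j$. If $\chi_j=0$, then $v_j=u_j$. If $\chi_j=1$, put $\tau_j=\tau/(1+\rho_j)$ and $\beta=\arg\tau_j$. Then $|\beta|\le1/(4q)$. By the definition of $\chi_j$, the phase $\psi_j=\arg((1+\rho_j)\omega^j)$ is at distance at least
$$
\frac\pi{4q}-\frac1{10q}>\frac1{2q}
$$
from $(\pi/q)\mathbb Z$.

Consider the pairs $(v,w)$ obtained by replacing $z^k$ with an arbitrary $q$-th root of unity. The difference of two distinct such roots is a nonzero real multiple of $\mathrm ie^{\mathrm i\pi n/q}$ for some integer $n$. The corresponding pairs therefore satisfy $v\ne v'$ and
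$$
\frac{w-w'}{v-v'}=|\tau_j|\big(\cos\beta+\sin\beta\,\cot(\psi_j+\pi n/q)\big).
$$
The cotangent has modulus at most $2q$, so this quotient lies in $[0,2\varepsilon]$ for large $q$. Hence all difference quotients of $v$ with respect to $u=v+w$ lie in $[(1+2\varepsilon)^{-1},1]$. The set of points $(u,v)$ is symmetric about the origin, because $q$ is even.

Scale the solution so that the inputs of all channels lie in $[-1,1]$. Interpolate the points $(u,v)$ linearly, continue with slope one up to $|u|=1$, and keep the function constant beyond. This defines an odd component of an actuator in $\mathcal S$. In all remaining cases use $\operatorname{sat}$ multiplied by the gain of the channel.

With these actuators the ring has a solution along which $v_j$ does not tend to zero. It therefore does not synchronize, which is a contradiction. ∎

**Remark 1.** For $m=1$, Steps 2–5 need Lemma 4 only with $\kappa=1$. The actuators they construct are odd, and $\phi_j-\operatorname{sat}$ has Lipschitz constant at most $2\varepsilon$. Together with Theorem 3, this shows that part 2 of Corollary 1 remains true when the actuators are restricted to any Lipschitz neighborhood of the standard saturation in $\mathcal S$.

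## 5 Examples

### Case I: Double integrators

Consider the agents of [6],
$$
A=\begin{pmatrix}I_m&I_m\\0&I_m\end{pmatrix},\qquad B=\begin{pmatrix}0\\I_m\end{pmatrix}.
$$
They can be synchronized when the protocol uses $\sigma(u_i)$. For $m=1$, Theorem 3 shows that Problem 1 is unsolvable, even with full-state coupling. For every $m$, the eigenvalue 1 has multiplicity $2m$, so Problem 2 is unsolvable by Theorem 4.

### Case II: Oscillators

Let $0<\vartheta<\pi$ and
$$
A=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.
$$
Problem 1 is solvable for every $\vartheta$. Problem 2 is solvable exactly when $\vartheta/\pi$ is rational.

For $\vartheta=\pi/2$, take $T=I$, $F=(0\ \ {-1})^{\rm T}$ and $q=4$. Then $\gamma_1=4$ and $\gamma_2=41$. With the largest admissible gains, Protocols 1 and 2 become, respectively,
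$$
u_i(k)=-\tfrac18\zeta_i(k-2),\qquad u_i(k)=-\tfrac1{164}\big(\zeta_i(k-2)-\zeta_i(k-4)\big).
$$

## 6 Conclusion

We have characterized the stabilizable and detectable single-input agents that a scale-free linear time-invariant protocol can synchronize globally without actuator feedback. Neutral stability is the exact condition for identical standard saturations. For non-identical actuators in $\mathcal S$, the unit-circle eigenvalues must also be roots of unity. In neither case do additional communication or a designated root enlarge the class.

Two cases are not settled here. One is the exact condition for multi-input agents that are not neutrally stable. The other is the case of standard saturations that differ only in their levels.
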